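# On the limits of extrapolation in the proximal gradient method for Tikhonov regularized correction of absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much extrapolation the proximal gradient method (PGM) tolerates on the Tikhonov regularized correction of infeasible absolute value equations (AVE). Let $t$, $\eta$ and $\lambda$ be the extrapolation, proximity and regularization parameters, and let $L=2\|A\|^2$. We first show that if $L/(1+\lambda)$ is large and $(1-t)\eta\le10^{-5}L$, then on some instance no cluster point is critical, for an open set of starting points. In this range of $L$, Nesterov's rule therefore fails for every fixed step size, and constant parameters that always converge cannot give an accelerated local rate. We then prove that the bound is sharp up to an absolute constant: with a cap on the extrapolation length, the iterates converge once $(1-t)\eta$ exceeds a constant multiple of $L+1+\lambda$ plus a term given by the initial value. This holds for every $t<1$ and in every dimension, although the nonsmooth term is generally not weakly convex. Finally, for $\eta=L$ we construct, for every $t>1/2$ and a suitable $\lambda$, a non-convergent run that satisfies a recently proposed adaptive parameter rule. The value $1/2$ is exact when the initial value is small relative to $\lambda$.

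**Keywords** Absolute value equation, Tikhonov regularization, Fractional programming, Extrapolation, Lower bound.

**Mathematics Subject Classifications (2020)** 65K05, 90C26, 90C32

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) is

$$Ax-|x|=b. \tag{1.1}$$

It is closely tied to the linear complementarity problem [16], and its theory is surveyed in [10]. When (1.1) is infeasible, one may look for a smallest correction of $A$ and $b$ while penalizing the norm of the solution [11]. Eliminating the correction gives

$$\min_x F(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2,\qquad\lambda>0. \tag{1.2}$$

Chen and Han [6] wrote $F=(f+h)/g$, where

$$g(x)=1+\|x\|^2,\qquad h(x)=\|Ax-b\|^2,\qquad f(x)=-2\langle Ax-b,|x|\rangle+\varphi(x),$$

and $\varphi(x)=(1+\lambda)\|x\|^2+\lambda\|x\|^4$. (We drop a superfluous constant $\|b\|^2$ from their $f$.) They proved global convergence of a proximal gradient method (PGM) of the type studied in [20]. They also proposed an extrapolated version, which was faster in their experiments with $t_k\equiv0.9$ and with Nesterov's rule. Its extrapolation parameters $t_k$ and proximity parameters $\eta_k$ are required to satisfy

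$$\eta_0=L,\qquad L\le\eta_{k+1}\le\frac{2F(x^k)+\eta_k-\omega}{g(x^{k+1})t_{k+1}^2}+l-\epsilon. \tag{1.3}$$

Here $L\ge2\|A\|^2$, $l=2\lambda_{\min}(A^TA)$, $\epsilon>0$, and $\omega$ is meant to be a modulus of weak convexity of $f$. However, no such modulus exists unless $A$ is diagonal and $b\ge0$ (Lemma 2.1). It is therefore unclear which parameters are safe, and whether safe parameters can accelerate.

The general theory does not decide these questions. On strongly convex composite problems, every constant $t<1$ is admissible [14]. For an arbitrary non-convex proximal term, the guarantees in [4, 12, 17] need an inertial parameter below $1/2$. Extrapolated methods for fractional programs restrict the parameter through bounds on the denominator [5], or test function values at each step [7, 15]. On the negative side, the heavy-ball method can cycle [13], and Goujaud, Taylor and Dieuleveut [8] used cycles to prove that it does not accelerate. Tao [18] gave non-convergent examples for a smoothing method in fractional programming. These works design an objective around a prescribed orbit, whereas (1.2) leaves only $A$, $b$ and $\lambda$ to choose.

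This paper shows that the decisive quantity is $(1-t)\eta/L$. Suppose $L\ge2\cdot10^5(1+\lambda)$. If $(1-t)\eta\le10^{-5}L$, we construct an infeasible AVE on which the method stays near a cycle of non-critical points (Theorem 3.1). Constant parameters that converge on all instances can then achieve only a local factor $1-O((1+\lambda)/L)$, the same order as without extrapolation (Corollary 3.1). Conversely, if the extrapolation length is capped and $F(x^0)(1+F(x^0)/\lambda)\le L$, the method converges as soon as $(1-t)\eta/L$ exceeds an absolute constant (Theorem 4.1). Finally, for $\eta=L$ with unrestricted $L$ and $\lambda$, the exact threshold as $F(x^0)/\lambda\to0$ is $t=1/2$ (Theorems 5.1 and 5.2). The examples above this threshold satisfy (1.3) when $\omega$ is read as a modulus on each orthant, so [6, Theorem 4.1] fails under that reading. They do not affect the method of [6] without extrapolation.

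Section 2 collects notation and preliminary facts. Section 3 proves the lower bound, Section 4 the matching convergence theorem, and Section 5 the threshold $1/2$. Section 6 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^TMx$, and $s_+=\max\{s,0\}$. The symbols $\circ$ and $\mathbf 1$ denote the entrywise product and the vector of ones. The limiting subdifferential is $\partial$, and $x$ is *critical* if $0\in\partial F(x)$. Throughout,

$$\kappa:=2(1+\lambda),\qquad r(x):=Ax-|x|-b.$$

### 2.1 The algorithm and basic results

**Lemma 2.1** *The function $f$ is weakly convex if and only if $A$ is diagonal and $b\ge0$.*

*Proof* If $x_i=0$, then

$$f(x+se_i)+f(x-se_i)-2f(x)=-4(Ax-b)_i|s|+O(s^2).$$

Weak convexity thus forces $(Ax-b)_i\le0$ on the hyperplane $x_i=0$, that is, $A_{ij}=0$ for $j\ne i$ and $b_i\ge0$. The converse holds because $s|s|$ has a Lipschitz derivative. ∎

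We study the iteration of [6, Algorithm 2] with free parameters and no stopping test.

---

**Algorithm 1:** PGM with extrapolation for solving (1.2).

**Input:** $x^0=x^{-1}$ and a positive number $L\ge2\|A\|^2$. For $k=0,1,\dots$:

1. Choose $t_k\in[0,1)$ and $\eta_k\ge L$. Set $\alpha^k=F(x^k)$ and $y^k=x^k+t_k(x^k-x^{k-1})$.
2. Let $x^{k+1}$ be any global minimizer of

$$f(x)+\langle\nabla h(y^k)-\alpha^k\nabla g(x^k),x-y^k\rangle+\frac{\eta_k}2\|x-y^k\|^2. \tag{2.1}$$

---

A minimizer exists because of the quartic term, and our results hold for every choice of it. Put

$$d^k=x^k-x^{k-1},\quad D_k=\|d^k\|^2+\|d^{k-1}\|^2,\quad g_k=g(x^k),\quad M_k=\eta_kI-2A^TA\succeq0,$$

with $d^{-1}=0$. Since $h$ is quadratic, (2.1) differs by a constant from

$$\|r(x)\|^2+\lambda\|x\|^2g(x)-2\alpha^k\langle x^k,x\rangle+\tfrac12\|x-y^k\|_{M_k}^2. \tag{2.2}$$

Comparing the values of (2.2) at $x^{k+1}$ and $x^k$ gives

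$$g_{k+1}(\alpha^{k+1}-\alpha^k)+\alpha^k\|d^{k+1}\|^2+\tfrac12\|d^{k+1}-t_kd^k\|_{M_k}^2\le\tfrac12\|t_kd^k\|^2_{M_k}. \tag{2.3}$$

**Lemma 2.2 (Optimality conditions)** *Define $a^{k+1}=\eta_k(x^{k+1}-y^k)$ and*

$$w^{k+1}=2(Ax^{k+1}-b)-\nabla\varphi(|x^{k+1}|),\qquad G^{k+1}=\nabla h(y^k)-2\alpha^kx^k-2A^T|x^{k+1}|.$$

*Then there is $\xi^{k+1}\in\partial\|\cdot\|_1(x^{k+1})$ such that*

$$a^{k+1}=w^{k+1}\circ\xi^{k+1}-G^{k+1},\qquad w^{k+1}\le\eta_k|x^{k+1}|. \tag{2.4}$$

*With $x=x^{k+1}$, the equality can be rearranged as*

$$M_k(x-y^k)=2\xi^{k+1}\circ r(x)-2A^Tr(x)-(2\lambda+4\lambda\|x\|^2)x+2\alpha^kx^k. \tag{2.5}$$

*Proof* We omit superscripts. If $x_i=0$, the one-sided derivatives of (2.1) along $\pm e_i$ give $|a_i+G_i|\le-w_i$, which proves both relations in (2.4). If $x_i\ne0$, the vanishing of the $i$th partial derivative gives the equality. Changing the sign of $x_i$ leaves $|x|$ fixed and changes (2.1) by

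$$-2x_i(a_i+G_i)+2\eta_kx_i^2=2|x_i|(\eta_k|x_i|-w_i),$$

which must be nonnegative. ∎

### 2.2 Kurdyka–Łojasiewicz property

The function $F$ is continuous and semi-algebraic. Hence, by [2] and [3, Lemma 6], if $F\equiv\alpha$ on a compact set, there are $\theta\in[1/2,1)$ and $c_0>0$ such that

$$(F(x)-\alpha)_+^\theta\le c_0\operatorname{dist}(0,\partial F(x)) \tag{2.6}$$

near that set. The next lemma is a form of the standard argument in [1].

**Lemma 2.3** *Let $\eta_k\equiv\eta$ and let $\{x^k\}$ be bounded. Suppose there are numbers $E_k$ and $c,c'>0$ with*

$$E_{k+1}\le E_k-cD_k,\qquad|E_k-\alpha^k|\le c'D_k .$$

*Then $\sum_k\|d^k\|<\infty$, and $\{x^k\}$ converges to a critical point.*

*Proof* The quotient rule [5] gives $g\,\partial F=\partial f+\nabla h-F\nabla g$. Since $F$ is Lipschitz on bounded sets, Fermat's rule for (2.1) yields $\operatorname{dist}(0,\partial F(x^k))=O(\sqrt{D_k})$.

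The sequence $E_k$ is bounded below, so $E_k\downarrow\alpha$ for some $\alpha$, $D_k\to0$, and $\alpha^k\to\alpha$. Thus all cluster points are critical and have value $\alpha$. By (2.6), $e_k:=E_k-\alpha$ satisfies $e_k^\theta\le c_1\sqrt{D_k}$ for some $c_1$ and all large $k$. Concavity gives

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\frac c{c_1}\sqrt{D_k},$$

which also holds if $e_k=0$, since then $D_k=0$. Summing over $k$ proves the claim. ∎

## 3 Cycles and the lower bound

We reduce Algorithm 1 to a thresholding recursion in Section 3.1 and find a cycle of that recursion in Section 3.2. In Section 3.3 we steer the algorithm, which starts at rest, into the cycle.

### 3.1 A family of infeasible equations

Let $H\in\mathbb R^{m\times m}$ be symmetric with $0\preceq H\preceq LI$, let $\beta\in\mathbb R^m$, and let $W,\varepsilon>0$. With $B=\frac12H^{1/2}$, set

$$A=\begin{pmatrix}0&0&0\\B&0&0\\-B&0&0\end{pmatrix},\qquad b=\varepsilon\begin{pmatrix}-\beta/2\\W\mathbf 1\\W\mathbf 1\end{pmatrix}. \tag{3.1}$$

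Then $2\|A\|^2=\|H\|$. Write $x=\varepsilon(u,v)$ with $v=(v',v'')$. Adding the last two blocks of (1.1) gives $-|v'|-|v''|=2W\mathbf 1$, so the AVE is infeasible. Define

$$S_\beta(c)_i=\operatorname{sgn}(c_i)\,(|c_i|+\beta_i)_+,$$

where either sign is allowed if $c_i=0$.

**Lemma 3.1** *Given $R>0$ and $\bar\eta\ge L$, there is $W$ such that the following holds for all small $\varepsilon$. If $\eta_k\le\bar\eta$ and $\|x^k\|,\|x^{k-1}\|\le\varepsilon R$, then $v^{k+1}=0$ and*

$$\sigma_ku^{k+1}=S_\beta(c^k+2\alpha^ku^k),\qquad c^k:=(\eta_kI-H)\big((1+t_k)u^k-t_ku^{k-1}\big), \tag{3.2}$$

*where $\sigma_k=\eta_k+\kappa+4\lambda\varepsilon^2\|u^{k+1}\|^2$. Moreover, $\alpha^k$ and $\sigma_k-\eta_k-\kappa$ are uniformly $O(\varepsilon^2)$.*

*Proof* For fixed $W$ we have $\alpha^k=O(\varepsilon^2)$, so we may assume $\alpha^k\le1$. Up to a constant and the factor $\varepsilon^2$, (2.1) equals

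$$\begin{aligned}&-\langle\beta,|u|\rangle+2\langle W\mathbf 1-Bu,|v'|\rangle+2\langle W\mathbf 1+Bu,|v''|\rangle\\&\qquad+\frac{\eta_k+\kappa}2\|(u,v)\|^2+\lambda\varepsilon^2\|(u,v)\|^4-\langle\tilde c,(u,v)\rangle .\end{aligned}$$

The first block of $\tilde c$ is $c^k+2\alpha^ku^k$, and $\|\tilde c\|\le R_1$ with $R_1$ independent of $W$.

The terms containing $B$ are at least $-\sqrt{L/2}\,\|(u,v)\|^2$, and $\sqrt{L/2}\le(\eta_k+\kappa)/4$. Comparison with the origin shows that all minimizers have norm at most some $R_2$ independent of $W$. If $2W>R_1+\sqrt LR_2$, replacing a nonzero $v$ by $0$ lowers the value. Hence $v^{k+1}=0$.

Changing the sign of $u_i$ shows that $u_i\tilde c_i\ge0$ at a minimizer. The first-order conditions now give (3.2). ∎

### 3.2 A periodic orbit

For $\beta=\mathbf 1$ and $\varepsilon=0$, (3.2) is a linear system with relay feedback. As in Tsypkin's method [19], we prescribe a square wave and check the sign of the response. The eigenvalues of the matrix are chosen to keep every harmonic away from resonance.

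**Lemma 3.2 (Existence of a cycle)** *Let $\eta\ge L\ge10^5\kappa$ and $0\le(1-t)\eta\le10^{-5}L$. There are a symmetric matrix $H_0$ with $0\prec H_0\prec LI$ and a periodic sequence $\{\bar p^k\}_{k\in\mathbb Z}$ such that, for all $k$, the vector*

$$\bar c^k:=(\eta I-H_0)\big((1+t)\bar p^k-t\bar p^{k-1}\big)$$

*has no zero entry, and*

$$(\eta+\kappa)\bar p^{k+1}=S_{\mathbf 1}(\bar c^k),\qquad\bar p^{k+1}\ne\bar p^k,\qquad(H_0+\kappa I)\bar p^k\ne\operatorname{sgn}(\bar p^k).$$

*Proof* Let $N$ be the smallest positive even integer for which $\nu:=4\eta\sin^2\frac\pi{2N}\le L/300^2$. Then $\sin\frac\pi{2N}\le1/600$ and $N\ge600$. Minimality and the concavity of the sine give $\nu\ge(1-2/N)^2L/300^2\ge10^{-5}L$. In particular, $\kappa\le\nu$ and $(1-t)\eta\le\nu$.

For $j\in J:=\{1,3,\dots,N-1\}$, put $s_j=\sin\frac{j\pi}{2N}$ and $\nu_j=4\eta s_j^2$. Note that $s_j\ge2js_1/\pi$. Define

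$$\mu_j=\begin{cases}3L/4,&\text{if }j\ge3\text{ and }\nu_j\le L/4,\\10\nu-\kappa,&\text{otherwise.}\end{cases}$$

Let $\tau_\ell=(\ell+\frac12)\pi/N$. The vectors $(\sin j\tau_\ell)_{\ell=0}^{N-1}$ and $(\cos j\tau_\ell)_{\ell=0}^{N-1}$, $j\in J$, form an orthogonal basis of $\mathbb R^N$. Let $H_0$ have eigenvalue $\mu_j$ on the $j$th pair. Expansion in this basis gives

$$\operatorname{sgn}(\sin\tau_\ell)=\frac2N\sum_{j\in J}\frac{\sin j\tau_\ell}{s_j},\qquad\ell\in\mathbb Z. \tag{3.3}$$

Set

$$Z_j=(1-e^{-\mathrm ij\pi/N})(1-te^{-\mathrm ij\pi/N}),\qquad P_j=\kappa+\mu_j+(\eta-\mu_j)Z_j.$$

We have $Z_j=-4ts_j^2e^{-\mathrm ij\pi/N}+(1-t)(1-e^{-\mathrm ij\pi/N})$ and $|1-te^{-\mathrm ij\pi/N}|^2=(1-t)^2+4ts_j^2$. Therefore

$$|\operatorname{Re}P_j-\kappa-\mu_j|\le\nu_j,\qquad|\operatorname{Im}P_j|\le2s_j(\nu_j+\nu),\qquad\eta|Z_j|\ge\sqrt t\,\nu_j.$$

For $j=1$, this gives $\operatorname{Re}P_1=z\nu$ with $z\in[9,11]$, and hence

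$$\frac{\operatorname{Re}P_1-|\operatorname{Im}P_1|/s_1}{|P_1|^2}\ge\frac{z-4}{(z^2+1)\nu}\ge\frac1{18\nu}. \tag{3.4}$$

For $j\ge3$, let $m_j=\max\{\nu_j,L/4\}$. If $\nu_j\le L/4$, then $|P_j|\ge L/2$. Otherwise $|P_j|\ge(1-10\nu/\eta)\sqrt t\,\nu_j-10\nu$. In both cases $|P_j|\ge0.99m_j$ and $|\operatorname{Im}P_j|\le2.01s_jm_j$. Thus

$$\begin{aligned}\sum_{j\in J\setminus\{1\}}\left(\frac{js_1}{s_j|P_j|}+\frac{|\operatorname{Im}P_j|}{s_j|P_j|^2}\right)&\le\sum_{j\in J\setminus\{1\}}\frac4{m_j}\le2\int_0^\infty\min\left\{\frac4L,\frac{\pi^2}{4\nu z^2}\right\}dz\\&=\frac{4\pi}{\sqrt{L\nu}}\le\frac{4\pi}{300\nu}.\end{aligned} \tag{3.5}$$

Now define

$$X(\tau)=\frac2N\sum_{j\in J}\frac1{s_j}\operatorname{Im}\frac{e^{\mathrm ij\tau}}{P_j},\qquad\bar p^k=\big(X(\tau_{k+\ell})\big)_{\ell=0}^{N-1}.$$

By (3.3) and the definition of $P_j$,

$$(\eta+\kappa)\bar p^{k+1}-\bar c^k=\big(\operatorname{sgn}(\sin\tau_{k+1+\ell})\big)_{\ell=0}^{N-1}. \tag{3.6}$$

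For $0\le\ell<N$ we have $\sin\tau_\ell\ge s_1$ and $|\sin j\tau_\ell|\le j\sin\tau_\ell$. Hence (3.4) and (3.5) yield

$$\frac{Ns_1}{2\sin\tau_\ell}X(\tau_\ell)\ge\left(\frac1{18}-\frac{4\pi}{300}\right)\frac1\nu>\frac1{100\nu}.$$

It follows that $\eta X(\tau_\ell)>1/(200Ns_1^2)\ge1/(100\pi s_1)>1$. Since $X(\tau+\pi)=-X(\tau)$, the right side of (3.6) is the sign vector of both $\bar p^{k+1}$ and $\bar c^k$. This proves the recursion.

The sign vector changes at every step, so $\bar p^{k+1}\ne\bar p^k$. Finally, the component of $(H_0+\kappa I)\bar p^k-\operatorname{sgn}(\bar p^k)$ in the first pair of basis vectors is nonzero, because $P_1\ne\kappa+\mu_1$. ∎

### 3.3 Non-convergence and convergence rate

**Theorem 3.1** *Let $\lambda>0$ and $L\ge10^5\kappa$. Let $t_k\in[0,1)$ and $\eta_k\ge L$ be prescribed sequences with finite limits $t$ and $\eta$ such that*

$$(1-t)\eta\le10^{-5}L.$$

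*Then there are an infeasible AVE with $2\|A\|^2=L$ and a nonempty open set of starting points for which Algorithm 1 satisfies:*

(i) *$\{x^k\}$ is bounded and $\liminf_k\|x^{k+1}-x^k\|>0$;*

(ii) *no cluster point of $\{x^k\}$ is critical.*

*Moreover, $F(x^0)$ and $\sup_k\|x^k\|$ can be made arbitrarily small.*

*Proof* Since $x^{-1}=x^0$, we may assume $t_0=0$. Take $H_0$, $\bar p^k$ and $\bar c^k$ from Lemma 3.2.

*Step 1: the cycle is stable.* The characteristic roots of

$$(\eta+\kappa)e^{k+1}=(\eta I-H_0)\big((1+t)e^k-te^{k-1}\big)$$

solve $\zeta^2-q(1+t)\zeta+qt=0$ with $q\in(0,1)$. They lie in the open unit disc, even if $t=1$. Fix a norm on pairs in which this recursion is a contraction. Call $(p^k,p^{k-1})$ *close* if its distance from $(\bar p^k,\bar p^{k-1})$ is less than a small fixed radius.

The periodic vectors $\bar c^k$ have no zero entry. So, for a sufficiently small radius, there is $\epsilon_0>0$ such that closeness is preserved by every step $\sigma p^{k+1}=S_{\mathbf 1}(c)$ with

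$$|\sigma-\eta-\kappa|\le\epsilon_0,\qquad\big\|c-(\eta I-H_0)\big((1+t)p^k-tp^{k-1}\big)\big\|\le\epsilon_0. \tag{3.7}$$

We also choose the radius so that, on close pairs, the entries of $p^k$ and the vectors $p^k-p^{k-1}$ and $(H_0+\kappa I)p^k-\operatorname{sgn}(p^k)$ are bounded away from zero.

*Step 2: reaching the cycle from rest.* Define vectors $\gamma_k$ by $\gamma_{-1}=0$ and

$$(1+t_k)\gamma_k-t_k\gamma_{k-1}=\bar c^k-(\eta_kI-H_0)\big((1+t_k)\bar p^k-t_k\bar p^{k-1}\big). \tag{3.8}$$

The right side tends to zero and $t_k/(1+t_k)\le1/2$, so $\gamma_k\to0$. Fix $K$ so large that $\|\gamma_K\|\le\epsilon_0/4$ and that, for $k>K$ and close pairs, using $(t_k,\eta_k)$ in place of $(t,\eta)$ contributes at most $\epsilon_0/4$ to each error in (3.7).

We append coordinates $z_0,\dots,z_K$, each of which will be nonzero at exactly one iteration. For a large number $\Omega$, let $\Omega_j=\Omega^{K+1-j}$ and

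$$H=\begin{pmatrix}H_0&-U\\-U^T&H_1\end{pmatrix},\qquad U=\left(\frac{\gamma_0}{\Omega_0},\dots,\frac{\gamma_K}{\Omega_K}\right).$$

Here $H_1$ is tridiagonal, with diagonal entries $L/2$ and off-diagonal entries $-L/8$. For large $\Omega$ we have $0\prec H\prec LI$.

Let $\hat u^k=(\bar p^k,\hat z^k)$, where $\hat z^k_j=\Omega_j$ if $j=k$ and $\hat z^k_j=0$ otherwise. Let $\hat c^k$ be the corresponding vector $c^k$ in (3.2). By (3.8), its first block equals $\bar c^k$ for $0\le k\le K$. For $1\le j\le K$, its entry at $z_j$ is

$$\hat c^k_{z_j}=\frac L8\Omega_{j-1}\big(\chi_{jk}+o(1)\big),\qquad\chi_{jk}=\begin{cases}1+t_{j-1},&k=j-1,\\-t_j,&k=j,\\0,&\text{otherwise,}\end{cases}$$

as $\Omega\to\infty$. This is uniform in $k$, and it remains true if $(\bar p^k,\bar p^{k-1})$ is replaced by any close pair.

Set $\beta=\mathbf 1$ on the first block, and $\beta_{z_j}=(\eta_{j-1}+\kappa)\Omega_j-\hat c^{j-1}_{z_j}$ for $j\ge1$. Since $t_j<1$, a sufficiently large $\Omega$ gives $\hat c^{j-1}_{z_j}>0$ and

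$$|\hat c^k_{z_j}|+\beta_{z_j}\le-1\qquad(k\ge0,\ k\ne j-1), \tag{3.9}$$

also for all close pairs. Choose $\beta_{z_0}$ so negative that (3.9) holds for $j=0$. To make $\|H\|=L$, append one more uncoupled $z$-coordinate with diagonal entry $L$, weight $\beta_i=-1$ and reference value $0$. We now have

$$(\eta_k+\kappa)\hat u^{k+1}=S_\beta(\hat c^k),\qquad0\le k\le K,$$

and $S_\beta$ is continuous at each of these $\hat c^k$.

*Step 3: the actual iterates.* Apply Lemma 3.1 with $R$ strictly larger than a common bound for all $\hat u^k$ and all close points. As $\varepsilon\to0$ and $x^0/\varepsilon\to(\hat u^0,0)$, we have $u^k\to\hat u^k$ for $k\le K+1$. Thus, for small $\varepsilon$ and an open set of starting points, $(p^{K+1},p^K)$ is close, and $z^{K+1}=0$ by (3.9).

At step $K+1$ the coordinates $z$ contribute $-t_{K+1}\gamma_K+o(1)$ to the first block of $c^{K+1}$. Afterwards they contribute nothing as long as they vanish. By induction, (3.7) and (3.9) show that $(p^k,p^{k-1})$ is close and $z^k=0$ for all $k>K$. This proves (i), and letting $\varepsilon\to0$ proves the last assertion.

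A cluster point has the form $\varepsilon(p,0)$, where $p$ has no zero entry. Near it, $F$ has a continuous partial gradient in the first block of variables. At the point, this gradient multiplied by $g$ equals

$$\varepsilon\big[(H_0+\kappa I)p-\operatorname{sgn}(p)+O(\varepsilon^2)\big]\ne0.$$

This proves (ii). ∎

**Remark 3.1** For $L\ge10^5\kappa$, the theorem covers Nesterov's rule, and every other prescribed rule with $t_k\to1$, however large the fixed $\eta$ is. It also allows $\eta_0=L$, as required in [6]. The dimension of the instance depends on the parameters.

To turn Theorem 3.1 into a bound on rates, take (3.1) with $H=\operatorname{diag}(0,L)$, $\beta=(1,1)^T$ and constant parameters. Near $u=(1/\kappa,1/(L+\kappa))$ the argument of $S_\beta$ in (3.2) is positive. On the subspace $v=0$, the map $(u^k,u^{k-1})\mapsto(u^{k+1},u^k)$ is therefore smooth in its arguments and in $\varepsilon$. At $\varepsilon=0$ it is affine, and its eigenvalues solve

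$$(\eta+\kappa)\zeta^2=(\eta-\mu)\big((1+t)\zeta-t\big),\qquad\mu\in\{0,L\}.$$

None of them equals $1$. Let $q(t,\eta)$ be their largest modulus. By the implicit function theorem, there is a fixed point for small $\varepsilon$, and its local convergence factor (the spectral radius of the Jacobian) tends to $q(t,\eta)$.

With $s=\sqrt{\kappa/(L+\kappa)}$, plain PGM has $q(0,L)=1-s^2$, while Nesterov's constant tuning has $q(\frac{1-s}{1+s},L)=1-s$. The next result shows that this square-root gain cannot be combined with global convergence. The form of the dichotomy follows [8].

**Corollary 3.1 (No acceleration)** *Let $\lambda>0$, $\eta\ge L\ge10^5\kappa$ and $t\in[0,1)$. Suppose that Algorithm 1 with the constant parameters $(t,\eta)$ converges from every starting point, on every infeasible AVE with $2\|A\|^2=L$. Then*

$$q(t,\eta)\ge1-5\cdot10^5\,\kappa/L.$$

*Proof* Let $\delta=1-t$ and $e=\kappa/(\delta\eta)$. Theorem 3.1 gives $e<10^5\kappa/L$. For $\mu=0$ the characteristic polynomial is $\chi(\zeta)=\eta(\zeta-1)(\zeta-t)+\kappa\zeta^2$. If $4e\le\delta$, then $\chi(1-2e)\le0<\chi(1)$, so there is a root in $[1-2e,1)$. Otherwise the product of the roots is

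$$\frac{t\eta}{\eta+\kappa}\ge1-\delta-\frac\kappa\eta>1-5e.$$

This product lies in $[0,1)$, so some root has at least this modulus. ∎

## 4 A matching convergence analysis

In this section $\eta_k\equiv\eta$. The usual potential function can increase when a coordinate crosses a concave kink of $f$, and the increase is of first order in the step. We offset it with

$$V_k=-\sum_{i=1}^n(s_i^ka_i^k)_+\,s_i^kd_i^k,\qquad s^k=\operatorname{sgn}(x^k),$$

where $\operatorname{sgn}(0)=0$ and $V_0=0$. Products of force and velocity are classical in the study of damped dynamics [9]. Here we keep only the forces that point away from a kink, so that $V_k$ drops at the harmful crossings.

Put $\Delta_0=0$ and $\Delta_k=\|w^{k+1}-w^k\|+\|G^{k+1}-G^k\|$ for $k\ge1$.

**Lemma 4.1 (Crossing inequality)** *For all $k\ge0$,*

$$\langle w^{k+1},|x^k|-\xi^{k+1}\circ x^k\rangle+V_{k+1}-V_k\le\frac\eta4(1-t_k)^2\|d^k\|^2+\Delta_k\|d^k\|.$$

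*Proof* Fix a coordinate. Write $x,d,s$ for its values at index $k$, and $x',d',s',w,G,\xi,a$ for its values at index $k+1$. Let

$$p=(|s|w-sG)_+,\qquad p'=(s'a)_+.$$

By (2.4), for $k\ge1$ the number $p$ differs from $(sa_i^k)_+$ by at most $|w-w_i^k|+|G-G_i^k|$. Since also $d^0=0$, it suffices to prove

$$T:=w(|x|-\xi x)-p's'd'+psd\le\frac\eta4(1-t_k)^2d^2. \tag{4.1}$$

If $x=0$, then $T=-p'|x'|\le0$. By symmetry we may assume $x>0$. Put $y=x+t_kd$, so that $a=\eta(x'-y)$.

If $x'>0$, then $p=p'=a_+$ and $T=a_+\big((1-t_k)d-a/\eta\big)$, which gives (4.1).

If $x'=0$, then $w\le0$ by (2.4). Thus $T\le pd$ and $p=(w(1-\xi)+a)_+\le a_+$. When $p>0$ we have $y<0$, and hence $d<0$. So $T\le0$.

If $x'=-m<0$, then $p=(2w+a)_+$ and $p'=(-a)_+$. Hence $2w\le p+p'$, and

$$T=2wx-p'(m+x)+pd\le p(x+d)-p'm.$$

This is nonpositive if $x+d\le0$. Otherwise $y>0$ and $p'=\eta(m+y)$, while $w\le\eta m$ gives $p\le\eta m$. Since $x+d=y+(1-t_k)d$, we obtain $T\le\eta m\big((1-t_k)d-m\big)$, and (4.1) follows. ∎

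**Lemma 4.2 (Sufficient descent condition)** *Let $\delta\in(0,1]$ and $t_k\le1-\delta$. Define*

$$\mathcal K_k=V_k+\frac\eta2\|d^k\|^2+\frac{\delta\eta}8\|d^{k-1}\|^2.$$

*Then*

$$g_{k+1}(\alpha^{k+1}-\alpha^k)+\mathcal K_{k+1}-\mathcal K_k\le-\left(\frac{\delta\eta}8-L-2\|A\|\right)\big(\|d^{k+1}\|^2+D_k\big)+\Delta_k\|d^k\|.$$

*Proof* Let $d=d^{k+1}$ and $e=|x^{k+1}|-|x^k|$, so that $\|e\|\le\|d\|$. Direct expansion and the convexity of $\varphi$ and $g$ give

$$\begin{aligned}f(x^{k+1})-f(x^k)&\le-\langle w^{k+1},e\rangle-2\langle Ad,|x^{k+1}|\rangle+2\langle Ad,e\rangle,\\h(x^{k+1})-h(x^k)&=\langle\nabla h(y^k),d\rangle+\|Ad\|^2-2t_k\langle Ad^k,Ad\rangle,\\-\alpha^k(g_{k+1}-g_k)&\le-2\alpha^k\langle x^k,d\rangle.\end{aligned}$$

The left sides add up to $g_{k+1}(\alpha^{k+1}-\alpha^k)$. By (2.4), the right sides add up to at most

$$-\langle a^{k+1},d\rangle+\langle w^{k+1},|x^k|-\xi^{k+1}\circ x^k\rangle+(L+2\|A\|)\big(\|d\|^2+\|d^k\|^2\big).$$

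Moreover,

$$-\langle a^{k+1},d\rangle+\frac\eta2\|d\|^2-\frac\eta2\|d^k\|^2\le-\frac\eta2(1-t_k)\big(\|d\|^2+\|d^k\|^2\big).$$

Adding Lemma 4.1 and using $\delta\le1-t_k\le1$ completes the proof. ∎

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $t\in[0,1)$ and $\rho=\alpha^0(1+\alpha^0/\lambda)$. Suppose that $\eta_k\equiv\eta$, $t_k\le t$, and*

$$(1-t)\eta\ge C(L+\kappa+\rho),\qquad t_k\|x^k-x^{k-1}\|\le\frac{1-t}C. \tag{4.2}$$

*Then the following statements hold:*

(i) *$\sum_k\|x^{k+1}-x^k\|<\infty$;*

(ii) *$\{x^k\}$ converges to a critical point of (1.2).*

*The second condition in (4.2) can be omitted if, in addition, $(1-t)^2\eta\ge16C^2\rho$.*

*Proof* Let $\delta=1-t$ and $\Lambda=L+\kappa+\rho$. Then $(\|A\|+1)^2\le\Lambda\le\delta\eta/C$. In this proof, $O(\cdot)$ hides absolute constants independent of $C$, and $C$ is taken sufficiently large. In particular, $M_k\succeq\frac\eta2I$.

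Set $E_k=\alpha^k+\mathcal K_k/g_k$. We prove by induction that

$$E_j\le\alpha^0,\qquad\alpha^j+\frac{\eta\|d^j\|^2}{4g_j}\le2\alpha^0. \tag{4.3}$$

This is clear for $j=0$. Assume it for $j\le k$. Since $\lambda\|x^j\|^2\le\alpha^j$, we have $\alpha^0g_j\le2\rho$ and $\eta\|d^j\|^2\le16\rho$. If $\delta^2\eta\ge16C^2\rho$, this already implies the second condition in (4.2) at step $k$.

*Step 1: bounds on the new iterate.* From (2.3) and $g_{k+1}\le2g_k+2\|d^{k+1}\|^2$,

$$\frac\eta4\|d^{k+1}-t_kd^k\|^2\le\frac\eta2\|d^k\|^2+2\alpha^kg_k+\alpha^k\|d^{k+1}\|^2.$$

As $\alpha^k\le2\eta/C$, we get $\eta\|d^{k+1}\|^2=O(\rho)$, and so $\|d^{k+1}\|\le1$. The function $\log g$ is $1$-Lipschitz, hence $1/3\le g_{k+1}/g_k\le3$. A second use of (2.3), together with (4.3), gives $\alpha^{k+1}=O(\alpha^0)$.

Since $\|r\|^2\le gF$ and $\lambda\|x\|^2\le F$, identity (2.5) now yields

$$\|a^{k+1}\|^2=O(\Lambda\alpha^0g_{k+1})=O(\Lambda^2). \tag{4.4}$$

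Therefore $\|d^{k+1}\|\le t_k\|d^k\|+\|a^{k+1}\|/\eta=O(\delta/C)$, and

$$|g_{k+1}/g_k-1|=O(\delta/C). \tag{4.5}$$

*Step 2: a bound on $\Delta_k$.* Let $\psi=\|r\|/\sqrt g$. For any $x$ and $z$,

$$|\psi(x)-\psi(z)|\sqrt{g(z)}\le\big(\|A\|+1+\psi(x)\big)\|x-z\|.$$

Since $F=\psi^2+\lambda\|\cdot\|^2$, it follows that $|F(x)-F(z)|\,\|z\|=O(\Lambda)\|x-z\|$ whenever $F(x)$ and $F(z)$ are $O(\Lambda)$. Thus, for $k\ge1$,

$$\|\alpha^kx^k-\alpha^{k-1}x^{k-1}\|=O(\Lambda)\|d^k\|.$$

Also $\|\nabla^2\varphi(x)\|\le\kappa+12\lambda\|x\|^2$ and $\|y^k-y^{k-1}\|\le2\|d^k\|+\|d^{k-1}\|$. The definitions of $w^k$ and $G^k$ then give

$$\Delta_k=O(\Lambda)\big(\|d^{k+1}\|+\sqrt{D_k}\big).$$

*Step 3: descent.* By Lemma 4.2 and Step 2,

$$g_{k+1}(\alpha^{k+1}-\alpha^k)+\mathcal K_{k+1}-\mathcal K_k\le-\frac{\delta\eta}{16}D_k.$$

We have $|V_k|\le\eta(\|d^k\|+\|d^{k-1}\|)\|d^k\|$, so $|\mathcal K_k|=O(\eta D_k)$. With (4.5), this gives

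$$g_{k+1}(E_{k+1}-E_k)\le-\frac{\delta\eta}{16}D_k+|\mathcal K_k|\left|1-\frac{g_{k+1}}{g_k}\right|\le-\frac{\delta\eta}{32}D_k. \tag{4.6}$$

Hence $E_{k+1}\le\alpha^0$. Since $\mathcal K_{k+1}\ge\frac\eta4\|d^{k+1}\|^2-\|a^{k+1}\|^2/\eta$, estimate (4.4) shows that

$$\alpha^{k+1}+\frac{\eta\|d^{k+1}\|^2}{4g_{k+1}}\le\alpha^0+O(\Lambda/\eta)\alpha^0\le2\alpha^0.$$

This closes the induction. The iterates are bounded by (4.3), so Lemma 2.3 applies by (4.6). ∎

**Remark 4.1** The cap in (4.2) is enforced by $t_k=\min\{t,(1-t)/(C\|d^k\|)\}$. It needs no function values and is inactive for all large $k$. Suppose $L\ge10^5\kappa$ and $\rho\le L$. The capped method converges on every such instance if $(1-t)\eta\ge3CL$. It fails on one of them if $(1-t)\eta\le10^{-5}L$, because the examples of Theorem 3.1 can be made so small that the cap never acts. The two theorems therefore match up to an absolute constant.

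## 5 The threshold 1/2

We now allow all values of $L$ and $\lambda$, and ask which $t$ is safe without enlarging $\eta$. The positive half adapts the usual argument for non-convex proximal terms [4, 17] to the fractional objective.

**Theorem 5.1** *Let (1.1) be infeasible, $\eta_k\equiv\eta\ge L$, and $t_k\le t:=(2+\alpha^0/\lambda)^{-1}$. Then $\{x^k\}$ converges to a critical point.*

*Proof* Write $M=M_k$ and $\tilde E_k=\alpha^k+\frac t2\|d^k\|_M^2$. By (2.3) and $g_{k+1}\ge1$,

$$\alpha^{k+1}+\frac{1-t}{2g_{k+1}}\|d^{k+1}\|_M^2+\frac{\alpha^k}{g_{k+1}}\|d^{k+1}\|^2\le\tilde E_k.$$

If $\tilde E_k\le\alpha^0$, then $g_{k+1}\le1+\alpha^0/\lambda=(1-t)/t$. Hence $\tilde E_{k+1}\le\tilde E_k-2c\|d^{k+1}\|^2$, where $2c=\frac t{1-t}\min F>0$. By induction this holds for all $k$. Now apply Lemma 2.3 with $E_k=\tilde E_k+c(2\|d^k\|^2+\|d^{k-1}\|^2)$. ∎

For the negative half, we show that every simplex occurs as the local solution set of an AVE whose matrix is a multiple of an orthogonal one.

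**Lemma 5.1** *Let $N\ge2$ affinely independent points have squared distances $\delta_{ij}$, and let $R>0$. There are $\gamma\in(0,1)$, an orthogonal matrix $Q$ of order $2N-2$, and a vector $b_0$ such that the equation*

$$\gamma Qu-|u|=b_0 \tag{5.1}$$

*has solutions $p_1,\dots,p_N$ with $\|p_i-p_j\|^2=\delta_{ij}$, and has no other solution within distance $R$ of $p_N$.*

*Proof* Let $e_1,\dots,e_{N-1}$ be the standard basis of $\mathbb R^{N-1}$, and let $e_N=0$. For small $\sigma>0$, put

$$m_j=\sum_{i<j}\delta_{ij}e_i,\qquad\pi_j=\sigma(e_j-m_j).$$

Then $|\pi_j|=\sigma(e_j+m_j)$, and

$$\|\pi_i-\pi_j\|^2-\big\||\pi_i|-|\pi_j|\big\|^2=4\sigma^2\delta_{ij}.$$

For small $\sigma$, the numbers $\delta_{ij}-\|\pi_i-\pi_j\|^2$ are the squared distances of points $z_j\in\mathbb R^{N-1}$, since the associated Gram matrix stays positive definite. Translate these points so that all their entries exceed $R$.

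Set $p_j=(\pi_j,z_j)$ and $\gamma=\sqrt{1-4\sigma^2}$. Then $\|p_i-p_j\|^2=\delta_{ij}$ and $\||p_i|-|p_j|\|=\gamma\|p_i-p_j\|$. Hence there are an orthogonal $Q$ and a vector $b_0$ with $|p_j|=\gamma Qp_j-b_0$ for all $j$.

Let $u=(\pi,z)$ be a solution within distance $R$ of $p_N$, so that $z>0$. It satisfies the last $N-1$ equations of $(\gamma Q-I)u=b_0$. These equations are independent because $\gamma<1$, so their solution set is the affine hull of the $p_j$. Thus $u=\sum_j\mu_jp_j$ with $\sum_j\mu_j=1$, and (5.1) gives $|u|=\sum_j\mu_j|p_j|$.

The positive and negative parts of $\pi$ are therefore $\sigma\sum_j\mu_je_j$ and $\sigma\sum_j\mu_jm_j$. The first shows that $\mu_j\ge0$ for $j<N$, and the last entry of the second shows that $\mu_N\ge0$. Their orthogonality gives $\sum_{i<j}\delta_{ij}\mu_i\mu_j=0$. So exactly one $\mu_j$ is nonzero. ∎

We apply the lemma to a perturbed regular polygon. Cycles on roots of unity were used for the heavy-ball method in [8].

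**Theorem 5.2** *Let $t\in(1/2,1)$, and let $N\ge3$ satisfy $2t\cos(2\pi/N)>1$. There are $\lambda>0$, an infeasible AVE of order $2N-1$, and a nonempty open set of starting points, with $F(x^0)/\lambda$ as small as desired, such that the following statements hold for $\eta_k\equiv L=2\|A\|^2$:*

(i) *for every choice of $t_k\in[t,1)$, we have $\inf_{k\ge0}\|x^{k+1}-x^k\|>0$;*

(ii) *$f+\frac l2\|\cdot\|^2$ is convex on each orthant, and for $t_k\equiv t$ the rule (1.3) holds with some $\epsilon>0$ and every $\omega\le l$.*

*Proof* Let $\phi=2\pi/N$ and $\zeta=e^{\mathrm i\phi}$. For $\tau\in[t,1]$, the argument of $1+\tau(1-\zeta^{-1})$ lies in $(\phi/2,\phi)$, because $1<2\tau\cos\phi<1+\tau$. So $\zeta^{j+1}$ is the unique $N$th root of unity nearest to $(1+\tau)\zeta^j-\tau\zeta^{j-1}$. By the identity

$$\|p-(1+\tau)p'+\tau p''\|^2=(1+\tau)\|p-p'\|^2-\tau\|p-p''\|^2+\tau(1+\tau)\|p'-p''\|^2,$$

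this property consists of strict inequalities between squared distances. It persists for the affinely independent points $(\zeta^j,\epsilon'e_j)\in\mathbb C\times\mathbb R^N$ when $\epsilon'>0$ is small.

Apply Lemma 5.1 to these points, and read indices modulo $N$. Choose $v$ in the span of the $p_j-p_1$ such that

$$\langle v,p_2-p_1\rangle=\delta_{12},\qquad\langle v,p_j-p_1\rangle=0\quad(3\le j\le N).$$

Its norm depends only on the $\delta_{ij}$. For large $R$ and all $\tau\in[t,1]$, the unique nearest solutions of (5.1) are given by

$$p_1-v\mapsto p_1,\qquad p_1+\tau v\mapsto p_2,\qquad(1+\tau)p_j-\tau p_{j-1}\mapsto p_{j+1}. \tag{5.2}$$

For the second assignment, note that $\|p_j-p_1-\tau v\|^2-\|\tau v\|^2$ is negative only for $j=2$. Fix $\varrho>0$ so small that (5.2) remains valid when the points on the left move by at most $3\varrho$. We also require $3\varrho<\|v\|$ and $3\varrho<\|p_{j+1}-p_j\|$.

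For small $m>0$, set

$$\gamma'=\sqrt{\gamma^2+m}<1,\quad\lambda=\varepsilon=m^2,\quad A=\operatorname{diag}(\gamma Q,\gamma'),\quad b=\varepsilon(b_0,1).$$

The last equation of (1.1) has no solution, and $M_k=\operatorname{diag}(2mI,0)$. Write $x=\varepsilon(u,s)$. While the scaled iterates lie in a fixed bounded set, $\alpha^k=O(m^4)$; in particular, $\alpha^0/\lambda=O(m^2)$.

The last residual contributes $(1+|s|-\gamma's)^2\ge1+2(1-\gamma')|s|$ to (2.2) divided by $\varepsilon^2$. Hence $s^{k+1}=0$ for small $m$. Let $y=(1+t_k)u^k-t_ku^{k-1}$ be within $3\varrho$ of a point on the left of (5.2), and let $p$ be its nearest solution. Comparing $u=u^{k+1}$ with $p$ in (2.2) gives

$$\frac1m\|\gamma Qu-|u|-b_0\|^2+\|u-y\|^2\le\|p-y\|^2+O(m)(1+\|u\|).$$

As $m\to0$, these $u$ stay bounded, and each of their limit points is a nearest solution of (5.1). By uniqueness and compactness, $\|u-p\|<\varrho$ for all such $y$ once $m$ is small. Starting from $\|x^0/\varepsilon-(p_1-v,0)\|<\varrho$, induction gives $\|u^k-p_k\|<\varrho$ for all $k\ge1$. This proves (i).

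For (ii), we have $l=2\gamma^2$ and $L-l=2m$. Inside each orthant,

$$\nabla^2f+lI\succeq(2-4\gamma'+l)I=2\big((1-\gamma')^2-m\big)I\succeq0$$

for small $m$. If $\omega\le l$, the upper bound in (1.3) is at least $l+2m/(g_{k+1}t^2)-\epsilon$. Since $\sup_kg_kt^2<1$ for small $m$, this exceeds $L$ when $\epsilon$ is small. ∎

**Remark 5.1** For $t=0.9$, the value used in [6], one may take $N=7$, which gives an example in $\mathbb R^{13}$. Under (1.3), [6, Theorem 4.1(ii)] would imply $\|x^{k+1}-x^k\|\to0$. The step that fails is inequality (4.4) of [6], which treats the subproblem as strongly convex. Theorems 4.1 and 5.1 above can be used in place of that result.

## 6 Conclusion

For the Tikhonov regularized correction of AVE with $L$ large relative to $1+\lambda$ and $\rho$, capped extrapolation is safe in every dimension when $(1-t)\eta$ is a large multiple of $L$, and can fail when it is a small multiple. For such $L$, constant parameters that always converge improve the worst-case local rate by at most a constant factor. With $\eta=L$ and unrestricted $L$ and $\lambda$, the threshold is $t=1/2$ in the limit $F(x^0)/\lambda\to0$.

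We have not optimized the constants $10^{-5}$ and $C$. The lower bounds concern worst-case instances and do not cover restarts or function-value tests. We also leave open whether the order $(1-t)^{-2}$ in the uncapped part of Theorem 4.1 is necessary.
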